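# Guarded LoRA-TSD: Tight Convergence Rates without Alignment or Nondegeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** LoRA-TSD (Andriianov, Veprikov and Beznosikov, 2026) trains a low-rank adapter along a direction obtained from $\tau$ rounds of matrix sign and tangent projection. Its convergence theorem excludes momentum and noise. It also assumes that gradients stay bounded, that the factors stay uniformly nondegenerate, and that the direction stays aligned with the gradient. We remove these three assumptions. We solve the inner loop in closed form and show that alignment always holds, with the sharp constant $c_\tau=2^{(\tau+1)/2}/(1+2^{\tau-1})$ at every rank. A counterexample shows that nondegeneracy cannot simply be deleted, so we add a guard that moves only one factor when the adapter is nearly singular. For every $M$-smooth loss with initial gap $D$, the guarded method brings the nuclear norm of the tangent gradient down to $4c_\tau^{-1}\sqrt{MD/N}$ within $N$ steps. A matching lower bound shows that its complexity with prescribed step sizes is $\Theta(2^\tau MD/\varepsilon^2)$. With momentum and stochastic gradients, we prove an $O(\varepsilon^{-4})$ sample bound.

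## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen weight matrix by adding a trainable product $BA$ of two thin factors (Hu et al., 2022). Several recent optimizers bring the spectral-norm update of Muon (Jordan et al., 2024) to this product. LoRA-TSD (Andriianov et al., 2026) starts from the projection $g_k$ of the gradient onto the tangent space of the rank-$r$ matrices. It alternates $\tau$ times between the matrix sign and the tangent projection, and converts the output $X_\tau$ into updates of both factors.

The main theorem of that paper gives $\min_{k<N}\|g_k\|_*=O(N^{-1/2})$ for exact gradients and no momentum. Besides smoothness and a lower bound on the loss, it requires three properties of the run:

- *bounded gradients*, with spectral norm at most $G_{\max}$;
- *nondegeneracy*, $\sigma_r(A_k),\sigma_r(B_k)\ge\delta>0$;
- *alignment*, $\langle g_k,X_\tau\rangle\ge c_0\|g_k\|_*$ for some $c_0>0$.

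The authors prove alignment for $\tau=1$ and for a variant that returns the best inner iterate. For the last iterate, which their method uses, they check it numerically. Nondegeneracy is also checked numerically, and a guarantee for the inner loop is left as future work. We give a convergence theory that needs none of the three properties.

**Contributions.**

- We solve the inner loop exactly and determine the best alignment constant $c_\tau$ for every $\tau$ and $r$ (Proposition 1).
- We prove convergence of guarded LoRA-TSD from smoothness and a lower bound alone (Theorem 1). On runs covered by the original theorem, the guard is inactive when its threshold is $\delta^2$, so that theorem is strengthened for the unmodified method as well.
- We extend the guarantee to factor momentum and stochastic gradients (Theorem 2).
- We prove that the deterministic rate is tight in $N$, $M$, $D$ and $\tau$ (Theorem 3), and that it fails without the guard (Proposition 2).

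## 2 Related Work

**Spectral optimizers for LoRA.** The direction with $\tau=1$ comes from Riemannion (Bogachev et al., 2025). It is also used in sMuon (Anson et al., 2026), which computes it from a $2r\times2r$ core with one zero block. LoRA-Muon (Cesista et al., 2026) and iMuon (Li et al., 2026) instead constrain the two factor contributions separately. The closest work is Andriianov et al. (2026), from which we take the inner loop, the factor updates, the momentum buffers and the stationarity measure.

**Convergence theory for LoRA.** Li et al. (2026) obtain an $O(N^{-1/2})$ rate for iMuon by assuming that the loss is uniformly smooth along the retraction. Their stochastic bound has an additive noise term. We assume smoothness only in weight space. The analysis of ProLand (Zhou et al., 2026) again assumes a uniform lower bound on a factor's singular values.

Wang, Liu and Lui (2026) avoid assumptions on the trajectory. They prove complexities $O(\varepsilon^{-4})$ with exact gradients and $O(\varepsilon^{-8})$ with bounded variance. Their measure is the factor gradient, which depends on the scale of the factors, so these exponents are not directly comparable with ours.

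**Bounded-rank optimization and proof techniques.** Moving one factor gives a straight line of matrices of rank at most $r$. This idea underlies the retraction-free descent of Schneider and Uschmajew (2015). Olikier and Absil (2024) develop that method further, with deterministic rates in the Frobenius geometry along bounded subsequences. LoFT (Tastan et al., 2025) also updates one factor at a time. Our guard applies this known idea to the LoRA-TSD direction.

Our momentum analysis adapts that of Cutkosky and Mehta (2020) to buffers stored in moving factors. Our lower bound interpolates prescribed gradients along a trajectory, in the manner of Cartis, Gould and Toint (2010).

## 3 Method

### 3.1 Notation

**Adapter and tangent space.** Let $m,n\ge2r$. The factors $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$ have full rank, and $Z=BA$. We absorb the frozen weight into the loss $\mathcal L(Z)$ and write $G=\nabla\mathcal L(Z)$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. With $P_B=BB^\dagger$ and $P_A=A^\dagger A$, the orthogonal projector onto the tangent space $T$ is
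$$\mathcal P_T(Y)=YP_A+P_BY(I-P_A)=Y-(I-P_B)Y(I-P_A).$$
The tangent gradient is $g=\mathcal P_T(G)$. Define
$$\Phi(M_A,M_B)=M_B(A^\dagger)^\top+(B^\dagger)^\top M_A(I-P_A)\in T. \tag{1}$$
Then $g=\Phi(B^\top G,GA^\top)$, so only the factor gradients are needed. A subscript $k$ denotes evaluation at the $k$-th iterate.

**Matrix sign.** For $X\in T$, choose $U\in\mathbb R^{m\times2r}$ and $V\in\mathbb R^{n\times2r}$ with orthonormal columns whose spans contain $\operatorname{col}B+\operatorname{col}X$ and $\operatorname{row}A+\operatorname{row}X$, respectively. Take a polar decomposition $U^\top XV=OS$, with $O$ orthogonal and $S\succeq0$, and set
$$\operatorname{msign}(X)=UOV^\top .$$
This is the factorized sign of Andriianov et al. (2026), evaluated by a full SVD of the core. If $\operatorname{rank}X=2r$, it is the usual, unique matrix sign. Otherwise it involves choices, and our results hold for all of them.

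### 3.2 Solving the inner loop

Given $X_0\in T$, the inner loop is
$$X_{t+1}=\mathcal P_T(\operatorname{msign}(X_t)),\qquad t\ge0 .$$
For an integer $\tau\ge1$, put
$$\kappa=2^{\tau-1},\qquad c_\tau=\frac{2\sqrt\kappa}{1+\kappa}.$$
For example, $c_1=1$, $c_3=4/5$ and $c_5=8/17$. After its first round, the loop splits into $r$ scalar recursions.

**Proposition 1 (Closed form and sharp alignment).** *For every $X_0\in T$ there are orthonormal families $(u_i,\bar u_i)_{i\le r}$ and $(v_i,\bar v_i)_{i\le r}$, with the $u_i$ spanning $\operatorname{col}B$ and the $v_i$ spanning $\operatorname{row}A$, such that for all $t\ge1$*
$$X_t=\sum_{i=1}^r\Big[\cos\theta_{i,t}\,u_iv_i^\top+\sin\theta_{i,t}\,(u_i\bar v_i^\top+\bar u_iv_i^\top)\Big]. \tag{2}$$
*Here $\theta_{i,t}\in[0,\pi/2]$ and $\tan\theta_{i,t}=2^{t-1}\tan\theta_{i,1}$, with $\tan(\pi/2)=\infty$. Moreover:*

1. *$\langle X_0,X_\tau\rangle\ge c_\tau\|X_0\|_*$. Every tangent space contains an $X_0$ of rank $2r$ for which equality holds.*
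2. *$1\le\|X_\tau\|_2\le2/\sqrt3$, and both $X_\tau P_A$ and $X_\tau(I-P_A)$ have spectral norm at most $1$.*

**Quality of the inner oracle.** The loop is meant to approximate
$$\max\{\langle X_0,X\rangle: X\in T,\ \|X\|_2\le1\}.$$
By Proposition 1 with $\tau=1$, this maximum lies between $\frac{\sqrt3}{2}\|X_0\|_*$ and $\|X_0\|_*$. The worst-case approximation ratio of $X_\tau/\|X_\tau\|_2$ therefore lies between $\frac{\sqrt3}{2}c_\tau$ and $\frac{2}{\sqrt3}c_\tau$. It is independent of the rank up to a factor $4/3$, and it decays like $2^{-\tau/2}$.

**Truncated signs.** Some implementations keep zero singular values at zero. This makes no difference when $\operatorname{rank}X_0=2r$, as Appendix A.2 shows. In general, the truncated sign is the average of two admissible signs. Its output $X_1$ therefore satisfies the alignment inequality and the upper norm bounds of Proposition 1. Such an implementation retains Theorems 1 and 2 if it stops after one round whenever $\operatorname{rank}X_0<2r$.

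### 3.3 Guarded tangent-space spectral descent

**Two kinds of steps.** Given $X_0$, split the output into $X^B=X_\tau P_A$ and $X^A=X_\tau(I-P_A)$, and let
$$B(h)=B-hX^BA^\dagger,\qquad A(h)=A-hB^\dagger X^A .$$

- The *full step* of size $\eta$ moves to $(B(\eta),A(\eta))$. This is the original LoRA-TSD update.
- The *one-factor step* of size $\eta$ moves to $(B(h),A)$ if $\langle X_0,X^B\rangle\ge\langle X_0,X^A\rangle$, and to $(B,A(h))$ otherwise. Here $h\in[2\eta,\sqrt6\eta]$ is any value for which the new factor has full rank.

Such an $h$ exists. Indeed, $\det(B^\dagger B(h))$ and $\det(A(h)A^\dagger)$ are polynomials of degree at most $r$ that equal $1$ at $h=0$.

> **Algorithm 1: Guarded LoRA-TSD.** Fix a threshold $s>0$. For $k=0,1,\dots$:
>
> 1. Run the inner loop from $X_0=g_k$.
> 2. If $\sigma_r(Z_k)\ge s$, take the full step of size $\eta_k$.
> 3. Otherwise, take the one-factor step of size $\eta_k$.

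**Momentum.** Near a singular adapter, a short step can turn a factor's subspace through a large angle, which invalidates the momentum buffers. Algorithm 2 therefore rebuilds them after a one-factor step. To compensate for the samples used, it makes that step longer. We write $\widehat G$ for a fresh stochastic gradient at the current point.

> **Algorithm 2: Guarded LoRA-TSD with momentum.** Fix $s,\eta>0$ and integers $H,K\ge1$. Put $\mu=1-1/H$, $\lambda=H\eta$ and $N=KH$. Initialize $(M_A,M_B)=(1-\mu)(B^\top\widehat G,\widehat GA^\top)$. Every step uses $X_0=\Phi(M_A,M_B)$. At each epoch start $k=0,H,\dots,(K-1)H$:
>
> 1. If $\sigma_r(Z_k)\ge s$, repeat the following $H$ times. Take the full step of size $\eta$, and at the new point set
> $$(M_A,M_B)\leftarrow\mu(M_A,M_B)+(1-\mu)(B^\top\widehat G,\widehat GA^\top).$$
> 2. Otherwise, set $Z_{k+i}=Z_k$ for $0<i<H$, and obtain $Z_{k+H}$ by the one-factor step of size $\lambda$. Replace the buffers by the average of $(B^\top\widehat G,\widehat GA^\top)$ over $H$ samples at $Z_{k+H}$.

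**Discussion.** If the test always passes, these are the two algorithms of Andriianov et al. (2026). The test needs thin QR factorizations of the factors and an $r\times r$ SVD. Storage remains $O((m+n)r)$, and the arithmetic per step remains $O((m+n)r^2)$. Algorithm 2 uses $N+1$ stochastic gradients.

## 4 Theory

### 4.1 Convergence guarantees

**Assumption 1 (Spectral smoothness).** There is $M>0$ such that $\|\nabla\mathcal L(Z)-\nabla\mathcal L(Z')\|_*\le M\|Z-Z'\|_2$ for all $Z,Z'\in\mathbb R^{m\times n}$.

**Assumption 2 (Lower bound).** $\mathcal L\ge\mathcal L_*$ on $\mathbb R^{m\times n}$. We write $D=\mathcal L(Z_0)-\mathcal L_*$ and take $D>0$.

**Assumption 3 (Noise, for Algorithm 2 only).** Conditionally on the past, every sample satisfies $\mathbb E\widehat G=G$ and $\mathbb E\|\widehat G-G\|_F^2\le\nu^2$.

**Discussion of assumptions.** These conditions concern only the loss and the oracle. The threshold $s$ is chosen by the user, and $\sigma_r(Z_k)$ may tend to zero.

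**Theorem 1 (Convergence of guarded LoRA-TSD).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 from any full-rank factors, with any $\tau\ge1$ and $s>0$. Put $C=3M+\sqrt{2MD}/s$.*

1. Constant step size. *If $\eta_k\equiv\eta\in(0,s)$, then for every $N\ge1$*
$$\min_{k<N}\|g_k\|_*\le\frac{D}{c_\tau\eta N}+\frac{C\eta}{c_\tau}.$$
*In particular, $s\ge\sqrt{2D/M}$ and $\eta=\sqrt{D/(4MN)}$ give*
$$\min_{k<N}\|g_k\|_*\le\frac4{c_\tau}\sqrt{\frac{MD}{N}}. \tag{3}$$
2. Diminishing step size. *If $\eta_k\in(0,s)$, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then $\sum_k\eta_k\|g_k\|_*<\infty$ and $\liminf_k\|g_k\|_*=0$. If also $\inf_k\sigma_r(Z_k)>0$, then $g_k\to0$.*
3. Gradient-scaled step size. *If $\eta_k=c_\tau\|g_k\|_*/(2C)$, then*
$$\sum_{k\ge0}\|g_k\|_*^2\le\frac{4CD}{c_\tau^2}.$$
*Hence $g_k\to0$ and $\min_{k<N}\|g_k\|_*=o(N^{-1/2})$, with no condition on $\sigma_r(Z_k)$.*

**Remark 1 (The unmodified method).** Suppose a run of the original method satisfies $\sigma_r(A_k),\sigma_r(B_k)\ge\delta$. Then $\sigma_r(Z_k)\ge\delta^2$, so it is a run of Algorithm 1 with $s=\delta^2$. Parts 1 and 2 give both conclusions of the original theorem without assuming alignment or bounded gradients. The original constant $2rG_{\max}/\delta^2+M(1+\sqrt2/\delta^2)^2$ is replaced by $3M+\sqrt{2MD}/\delta^2$. This has no factor $r$, and it grows like $\delta^{-2}$ rather than $\delta^{-4}$.

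**Theorem 2 (Momentum and stochastic gradients).** *Let Assumptions 1–3 hold, and let $\lambda\le s/4$. There is an absolute constant $C_0$ such that Algorithm 2 satisfies*
$$\frac1N\sum_{k<N}\mathbb E\|g_k\|_*\le\frac{C_0}{c_\tau}\left[\frac{D}{K\lambda}+M\lambda\Big(1+\frac{K\lambda^2}{s^2}\Big)+\nu\sqrt{\frac rH}\right].$$
*In particular, take $s\ge4\sqrt{D/M}$ and $\lambda=\sqrt{D/(MK)}$. For suitable $K$ and $H$, a uniformly chosen iterate has $\mathbb E\|g\|_*\le\varepsilon$ after*
$$O\left(\Big(1+\frac{MD}{c_\tau^2\varepsilon^2}\Big)\Big(1+\frac{r\nu^2}{c_\tau^2\varepsilon^2}\Big)\right)$$
*stochastic gradients.*

As in Remark 1, the first bound applies to the original momentum method, with $s=\delta^2$, whenever its nondegeneracy assumption holds almost surely.

### 4.2 Lower bounds

**Tightness.** The worst case of Proposition 1 can persist for an entire run, even when the adapter stays well conditioned.

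**Theorem 3 (Matching lower bound).** *Fix $\tau,r,N\ge1$, dimensions $m,n\ge2r$, and $M,D,s>0$. Consider Algorithm 1 with any prescribed positive step sizes, or Algorithm 2 with exact gradients and any parameters satisfying $KH=N$. There are a starting point and a loss satisfying Assumptions 1 and 2, with these $M$ and $D$, for which the first $N$ steps are full steps and*
$$\min_{k<N}\|g_k\|_*\ge\sqrt{\frac{MD}{c_\tau^2N+1}}.$$

We have $2^{\tau-3}\le c_\tau^{-2}\le2^{\tau-1}$. For $\varepsilon^2\le MD/2$, Theorem 3 and (3) therefore show that Algorithm 1, with the best threshold and prescribed schedule, has worst-case complexity
$$\Theta\big(2^\tau MD/\varepsilon^2\big),$$
with absolute implied constants. The lower bound also applies to the unmodified method.

**Failure without the guard.** The original method has no vanishing bound in terms of $M$, $D$, $G_{\max}$ and the initial singular values alone.

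**Proposition 2.** *Let $m=n=2$, $r=1$ and $\mathcal L(Z)=(1+\|Z+I\|_F^2)^{1/2}$. This loss is convex, with $M=2$, $\mathcal L_*=1$ and $\|\nabla\mathcal L\|_2\le1$. Fix $\tau$, $N$ and step sizes $\eta_k\in(0,1]$ with $\sum_k\eta_k=\infty$. There is a start with $1\le\sigma_1(Z_0)\le2$ from which the first $N$ steps of momentum-free, unguarded LoRA-TSD are well defined and $\|g_k\|_*\ge1/2$ for all $k<N$.*

Appendix A proves Proposition 1 and the three theorems. Appendix B proves Proposition 2.

## 5 Conclusion

The alignment assumption of LoRA-TSD holds automatically, and the gradient bound is unnecessary. A one-factor guard replaces the nondegeneracy assumption, including with momentum and noise. The deterministic rate is tight, and each additional inner round asymptotically doubles the worst-case number of steps. This worst-case statement does not conflict with the accuracy gains that Andriianov et al. (2026) report for $\tau>1$.

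Our analysis uses exact matrix signs. It does not cover a fixed number of Newton–Schulz iterations. The implementation of Andriianov et al. uses five such iterations and momentum, and some of its reported alignment ratios at $\tau=3$ fall below $4/5$. We also do not claim that the noise term in Theorem 2 is optimal in $r$ or $\tau$.

## A Proofs

### A.1 Preliminaries

Write
$$F(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$

**CS decomposition** (see Paige and Wei, 1994). For every orthogonal $O\in\mathbb R^{2r\times2r}$ there are orthogonal $r\times r$ matrices $U_1,U_2,V_1,V_2$ and a diagonal matrix $\Theta$ with entries in $[0,\pi/2]$ such that
$$O=\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix}\begin{pmatrix}\cos\Theta&\sin\Theta\\ \sin\Theta&-\cos\Theta\end{pmatrix}\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix}^{\!\top}.$$

**A two-dimensional sign.** The matrix $Y=\begin{pmatrix}a&b\\b&0\end{pmatrix}$ has eigenvalues $(a\pm w)/2$, where $w=\sqrt{a^2+4b^2}$. Thus $\|Y\|_*=w$. If $b\ne0$, the eigenvalues have opposite signs, and
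$$\operatorname{msign}(Y)=\frac{2Y-aI}{w}=F\big(\arg(a+2\mathrm ib)\big). \tag{4}$$

**Smoothness.** Integrating Assumption 1 along a segment gives
$$\mathcal L(Z+Y)\le\mathcal L(Z)+\langle G,Y\rangle+\tfrac M2\|Y\|_2^2. \tag{5}$$
Minimizing the right side over $Y$ and using Assumption 2 gives
$$\|G\|_*^2\le2M(\mathcal L(Z)-\mathcal L_*). \tag{6}$$

### A.2 Proof of Proposition 1

**Closed form.** Write $\operatorname{msign}(X_0)=UOV^\top$. Change the bases within their spans so that the first $r$ columns of $U$ span $\operatorname{col}B$ and the first $r$ columns of $V$ span $\operatorname{row}A$. Apply the CS decomposition and reorder the resulting bases as $(u_1,\bar u_1,\dots,u_r,\bar u_r)$ and $(v_1,\bar v_1,\dots,v_r,\bar v_r)$. In these bases,
$$O=\bigoplus_iF(\theta_{i,1}).$$
The projector $\mathcal P_T$ deletes the coefficient of each $\bar u_i\bar v_i^\top$. This proves (2) for $t=1$.

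Suppose (2) holds at $t$. By (4), a block with $\theta_{i,t}>0$ has sign $F(\theta_{i,t+1})$, where $\tan\theta_{i,t+1}=2\tan\theta_{i,t}$. A block with $\theta_{i,t}=0$ is $u_iv_i^\top$, which equals its truncated sign. Projecting the truncated sign of $X_t$ therefore gives (2) at $t+1$.

Any admissible sign differs from the truncated sign by a matrix whose columns are orthogonal to $\operatorname{col}X_t$ and whose rows are orthogonal to $\operatorname{row}X_t$. By (2), these two spaces contain $\operatorname{col}B$ and $\operatorname{row}A$. Hence $\mathcal P_T$ annihilates the difference. This completes the induction, and it shows that the sign convention matters only in the first round.

**Alignment.** Let $O_\tau=\bigoplus_iF(\theta_{i,\tau})$ and $Q=UO_\tau V^\top$, so that $X_\tau=\mathcal P_T(Q)$. We have $X_0=UOSV^\top$, with $S\succeq0$ and $\operatorname{tr}S=\|X_0\|_*$. Since $X_0\in T$,
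$$\langle X_0,X_\tau\rangle=\langle X_0,Q\rangle=\operatorname{tr}(SO^\top O_\tau).$$
The symmetric part of $F(\theta)^\top F(\theta')$ is $\cos(\theta'-\theta)I_2$. Because $S\succeq0$, it follows that
$$\langle X_0,X_\tau\rangle\ge\|X_0\|_*\min_i\cos(\theta_{i,\tau}-\theta_{i,1}).$$
Fix $i$, and put $x=\cos\theta_{i,1}$, $y=\sin\theta_{i,1}$ and $p=x^2+\kappa^2y^2$. Then
$$\cos(\theta_{i,\tau}-\theta_{i,1})=\frac{x^2+\kappa y^2}{\sqrt p}=\frac{p+\kappa}{(1+\kappa)\sqrt p}\ge c_\tau .$$
This is the two-dimensional Kantorovich inequality. Equality holds when $p=\kappa$, that is, when $\tan\theta_{i,1}=\kappa^{-1/2}$.

For sharpness, take $\theta=\arctan\kappa^{-1/2}$, any orthonormal families as in the statement, and
$$X_0=\sum_i\Big[\cos\theta\,u_iv_i^\top+\tfrac12\sin\theta\,(u_i\bar v_i^\top+\bar u_iv_i^\top)\Big].$$
This matrix has rank $2r$ and nuclear norm $r$. By (4), all its initial angles equal $\theta$. Hence $\langle X_0,X_\tau\rangle=rc_\tau$.

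**Norms.** A block of (2) with cosine $x\in[0,1]$ has norm $(x+\sqrt{4-3x^2})/2$. This function is concave, equals $1$ at both endpoints, and has maximum $2/\sqrt3$ at $x=1/\sqrt3$. (The value $2/\sqrt3$ is the known norm of $2\times2$ triangular truncation; see Angelos, Cowen and Narayan, 1992.) Finally, $X_\tau P_A=QP_A$ and $X_\tau(I-P_A)=P_BQ(I-P_A)$, and $\|Q\|_2=1$. ∎

### A.3 Setup for Theorem 1

**Lemma 1 (One step).** *Let $X_0=g+e\in T$. Let $Z_+$ result from a full step of size $\eta<\sigma_r(Z)$, or from a one-factor step of any size $\eta\ge0$. Then the new factors have full rank, $\|Z_+-Z\|_2\le\sqrt6\eta$, and*
$$\mathcal L(Z_+)\le\mathcal L(Z)-c_\tau\eta\|g\|_*+4\eta\|e\|_*+3M\eta^2+\frac{\eta^2\|G\|_*}{\sigma_r(Z)}. \tag{7}$$
*For a one-factor step, the last term can be omitted. For a full step, $\sigma_r(Z_+)\ge\sigma_r(Z)-2\eta$.*

*Proof.* We have $Z^\dagger=A^\dagger B^\dagger$ and $P_BX^A=X^A$. A full step of any size therefore satisfies
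$$\begin{gathered}B_+=(I-\eta X^BZ^\dagger)B,\qquad A_+=A(I-\eta Z^\dagger X^A),\\ Z_+=Z-\eta X_\tau+\eta^2X^BZ^\dagger X^A.\end{gathered} \tag{8}$$
Put $\rho=\eta/\sigma_r(Z)<1$. By Proposition 1, both $\eta X^BZ^\dagger$ and $\eta Z^\dagger X^A$ have norm at most $\rho$. Hence the factors keep full rank, and
$$\sigma_r(Z_+)\ge(1-\rho)^2\sigma_r(Z)\ge\sigma_r(Z)-2\eta .$$
The quadratic term in (8) has norm at most $\eta\rho$, so $\|Z_+-Z\|_2\le(2/\sqrt3+1)\eta\le\sqrt6\eta$. Also,
$$\langle G,X_\tau\rangle=\langle X_0-e,X_\tau\rangle\ge c_\tau\|g\|_*-(1+2/\sqrt3)\|e\|_* .$$
Substituting (8) into (5) proves (7).

For a one-factor step, let $X'\in\{X^B,X^A\}$ be the selected part. Then $Z_+=Z-hX'$ exactly, with $X'\in T$ and $\|X'\|_2\le1$. The selection rule gives $\langle X_0,X'\rangle\ge\frac12\langle X_0,X_\tau\rangle$, so
$$\langle G,X'\rangle\ge\tfrac12c_\tau\|g\|_*-\tfrac32\|e\|_* .$$
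Now apply (5), using $2\eta\le h\le\sqrt6\eta$ and $\frac32\sqrt6<4$. ∎

### A.4 Proof of Theorem 1

Put $D_k=\mathcal L(Z_k)-\mathcal L_*$. Whenever $\eta_k<s$, Lemma 1 with $e=0$ and (6) give, in either branch,
$$D_{k+1}\le D_k-c_\tau\eta_k\|g_k\|_*+\eta_k^2\Big(3M+\frac{\sqrt{2MD_k}}s\Big). \tag{9}$$

**Part 1: constant step size.** If $c_\tau\|g_k\|_*\le C\eta$ for some $k<N$, the bound holds. Otherwise, induction in (9) gives $D_k\le D$ and
$$D_{k+1}\le D_k-\eta\,(c_\tau\|g_k\|_*-C\eta)<D_k\qquad(k<N).$$
Summing yields $c_\tau\eta\sum_{k<N}\|g_k\|_*\le D+CN\eta^2$, which proves the bound. The particular choices in the statement satisfy $\eta<s$ and $C\le4M$, and (3) follows.

**Part 2: diminishing step size.** Let $\Gamma=\sum_k\eta_k^2$ and
$$\Psi_N=\max_{j\le N}\Big(D_j+c_\tau\sum_{k<j}\eta_k\|g_k\|_*\Big).$$
Summing (9) gives $\Psi_N\le D+\Gamma(3M+\sqrt{2M\Psi_N}/s)$, so $\sup_N\Psi_N<\infty$. This proves the summability claim. The claim on the limit inferior follows because $\sum_k\eta_k=\infty$. By (6), the gradients $G_k$ are also bounded.

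Now suppose $\sigma_r(Z_k)\ge s_0>0$ for all $k$. Orthogonal projectors of equal rank satisfy $\|P'-P\|_2=\|(I-P')P\|_2$. Hence
$$\|P_{B_{k+1}}-P_{B_k}\|_2=\|(I-P_{B_{k+1}})(Z_k-Z_{k+1})Z_k^\dagger\|_2\le\frac{\sqrt6\eta_k}{s_0},$$
and the row projectors obey the same bound. We also have $\|G_{k+1}-G_k\|_*\le\sqrt6M\eta_k$. Thus $a_k=\|g_k\|_*$ satisfies $|a_{k+1}-a_k|\le L'\eta_k$ for some constant $L'$, and
$$|a_{k+1}^2-a_k^2|\le2L'\eta_ka_k+(L')^2\eta_k^2 .$$
The right side is summable, so $a_k^2$ converges. Its limit is zero because $\liminf_k a_k=0$.

**Part 3: gradient-scaled step size.** One inner round from $g_k$ gives
$$\|g_k\|_*=\langle G_k,X_1\rangle\le\tfrac2{\sqrt3}\|G_k\|_* .$$
If $D_k\le D$, then (6) yields $\eta_k\le\sqrt{2MD}/(\sqrt3C)<s$. By (9),
$$D_{k+1}\le D_k-\frac{c_\tau^2}{4C}\|g_k\|_*^2 .$$
By induction this holds for every $k$, and summation proves the stated bound. Finally,
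$$\min_{k<N}\|g_k\|_*^2\le\frac2N\sum_{k\ge\lfloor N/2\rfloor}\|g_k\|_*^2=o(1/N).\qquad∎$$

### A.5 Setup for Theorem 2

Call an epoch *regular* if it uses full steps, and *guarded* otherwise. Free choices in the algorithm are made by fixed measurable rules. Let $e_k=\Phi(M_A^k,M_B^k)-g_k$, where the buffers are those available for the step from $Z_k$. In a guarded epoch starting at $k$, all quantities at the indices $k+1,\dots,k+H-1$ are defined to equal their values at $k$.

Since $\lambda\le s/4$, induction with Lemma 1 shows that throughout a regular epoch
$$\sigma_r(Z_k)\ge s-2\lambda\ge\frac s2,\qquad \rho_k:=\frac{\eta}{\sigma_r(Z_k)}\le\frac{2\eta}s\le\frac1{2H}. \tag{10}$$
All iterates lie within distance $\sqrt6K\lambda$ of $Z_0$. Hence
$$\Lambda=M+\frac1s\max_{k<N}\mathbb E\|G_k\|_*$$
is finite.

**Lemma 2 (Tracking by factor momentum).**
$$\eta\sum_{k<N}\mathbb E\|e_k\|_*\le6\lambda\sqrt{2MD}+32K\lambda^2\Lambda+2K\lambda\nu\sqrt{3r/H}.$$

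*Proof.* Write $P_k=P_{B_k}$ and define
$$E_k=(B_k^\dagger)^\top M_A^k-P_kG_k,\qquad E_k'=M_B^k(A_k^\dagger)^\top-G_kP_{A_k}.$$
By (1), $\|e_k\|_*\le\|E_k\|_*+\|E_k'\|_*$. We bound $E_k$. The transposed argument, using the formula for $A_+$ in (8), gives the same bound for $E_k'$.

*Recursion.* In a regular epoch, (8) gives $B_k=R_kB_{k+1}$ with $R_k=(I-\eta X^BZ_k^\dagger)^{-1}$. Set
$$J_k=(B_{k+1}^\dagger)^\top B_k^\top=P_{k+1}R_k^\top,\qquad q=1-\frac1{2H}.$$
By (10) and $\mu\le q^2$,
$$\mu\|J_k\|_2\le\frac{\mu}{1-\rho_k}\le q,\qquad \|R_k-I\|_2\le\frac{\rho_k}{1-\rho_k}\le\frac{4\eta}s .$$
Let $\xi_k=\widehat G_k-G_k$. Since $M_A^k=B_k^\top(E_k+G_k)$, the buffer update gives
$$E_{k+1}=\mu J_kE_k+\mu P_{k+1}(R_k^\top G_k-G_{k+1})+\frac1HP_{k+1}\xi_{k+1}. \tag{11}$$
By Lemma 1 and Assumption 1, the middle term has nuclear norm at most
$$w_k:=4\eta\,(M+\|G_k\|_*/s).$$

Split $E_k=E_k^{\rm b}+E_k^{\rm n}$ into a bias part and a noise part, starting from $E_0^{\rm b}=-\mu P_0G_0$ and $E_0^{\rm n}=P_0\xi_0/H$. At a regular step, multiply both parts by $\mu J_k$. Add the middle term of (11) to the bias part and the last term to the noise part. At the end of a guarded epoch, set the bias part to zero. The noise part is then the new projector applied to the average of $H$ fresh sample errors. In all cases $E_k^{\rm n}=P_kE_k^{\rm n}$, so this matrix has rank at most $r$.

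*Noise.* The matrices $J_kE_k^{\rm n}$ and $P_{k+1}$ are determined before $\xi_{k+1}$ is drawn. At a regular step, the conditional expectation of $\|E_{k+1}^{\rm n}\|_F^2$ is therefore at most $q^2\|E_k^{\rm n}\|_F^2+\nu^2/H^2$. At the end of a guarded epoch, it is at most $\nu^2/H$.

The type of an epoch is known at its start, and $q^{2H}\le1/2$. Conditioning on that start gives
$$\mathbb E\|E_{(j+1)H}^{\rm n}\|_F^2\le\tfrac12\,\mathbb E\|E_{jH}^{\rm n}\|_F^2+\nu^2/H .$$
So the second moment is at most $2\nu^2/H$ at epoch starts, and at most $3\nu^2/H$ at every index. The rank bound yields $\mathbb E\|E_k^{\rm n}\|_*\le\nu\sqrt{3r/H}$.

*Bias.* Since $q^H\le2/3$, both types of epoch satisfy, pathwise,
$$\|E_{(j+1)H}^{\rm b}\|_*\le\tfrac23\|E_{jH}^{\rm b}\|_*+\sum_{i<H}w_{jH+i}.$$
Inside the epoch, the norm exceeds its starting value by at most the same sum. That sum has expectation at most $4\lambda\Lambda$. Hence, for $jH\le k<(j+1)H$,
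$$\mathbb E\|E_k^{\rm b}\|_*\le(2/3)^j\|G_0\|_*+16\lambda\Lambda .$$
Sum the bias and noise bounds over $k$, use (6) for $G_0$, and double the result to account for $E_k'$. ∎

### A.6 Proof of Theorem 2

Define
$$y_k=4\eta\|e_k\|_*+3\eta\lambda\,(M+\|G_k\|_*/s),\qquad \Psi=D+\sum_{k<N}\mathbb E y_k .$$
By Lemma 1 and (10), a regular step changes the loss by at most $-c_\tau\eta\|g_k\|_*+y_k$. Lemma 1 with step size $\lambda=H\eta$ bounds the change over a guarded epoch by the sum of the same expression over its $H$ indices. The loss is constant inside a guarded epoch. Telescoping therefore gives
$$c_\tau\eta\sum_{k<N}\mathbb E\|g_k\|_*\le\Psi,\qquad \max_{k\le N}\mathbb E[\mathcal L(Z_k)-\mathcal L_*]\le\Psi. \tag{12}$$

The second inequality, (6) and Jensen's inequality yield $\Lambda\le M+\sqrt{2M\Psi}/s$. With Lemma 2, this gives
$$\Psi\le D+24\lambda\sqrt{2MD}+131K\lambda^2\Big(M+\frac{\sqrt{2M\Psi}}s\Big)+14K\lambda\nu\sqrt{\frac rH}.$$
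By Young's inequality,
$$24\lambda\sqrt{2MD}\le17D+17M\lambda^2,\qquad \frac{131K\lambda^2\sqrt{2M\Psi}}s\le\frac\Psi2+\frac{131^2MK^2\lambda^4}{s^2}.$$
Since $\Psi$ is finite, we obtain
$$\frac\Psi2\le18D+148MK\lambda^2+\frac{131^2MK^2\lambda^4}{s^2}+14K\lambda\nu\sqrt{\frac rH}.$$
Insert this into (12) and divide by $c_\tau\eta N=c_\tau K\lambda$. This proves the first claim.

The stated choices of $s$ and $\lambda$ satisfy $\lambda\le s/4$ and $K\lambda^2\le s^2$. The bracket in the theorem is then at most $3\sqrt{MD/K}+\nu\sqrt{r/H}$. It suffices to take
$$K=\Big\lceil\frac{36C_0^2MD}{c_\tau^2\varepsilon^2}\Big\rceil,\qquad H=\max\Big\{1,\Big\lceil\frac{4C_0^2r\nu^2}{c_\tau^2\varepsilon^2}\Big\rceil\Big\}.\qquad∎$$

### A.7 Proof of Theorem 3

**A function on the plane.** Put $\varepsilon^2=MD/(c_\tau^2N+\frac12)$ and $t_k=\sum_{j<k}\eta_j$. Let
$$\gamma=\varepsilon\,\frac{(\sqrt\kappa,1)}{\sqrt{1+\kappa}},\qquad d=\frac{(1,\sqrt\kappa)}{\sqrt{1+\kappa}},$$
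and let $d^\perp$ be a unit vector orthogonal to $d$. Then $\gamma=ad+\beta d^\perp$ with $a=c_\tau\varepsilon$ and $|\beta|\le\varepsilon$. Define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(t)=-\max\Big\{0,\ a-M\min_{k<N}|t-t_k|\Big\},$$
and set
$$f(p)=\varphi(-\langle p,d\rangle)+\beta\langle p,d^\perp\rangle+\tfrac M2\langle p,d^\perp\rangle^2 .$$
The gradient of $f$ is $M$-Lipschitz in the Euclidean norm, and $\nabla f(-t_kd)=\gamma$ for every $k<N$. The function $-\varphi'$ is the maximum of $N$ tent functions, each of area $a^2/M$. Hence
$$f(0)-\inf f\le\frac{Na^2}M+\frac{\beta^2}{2M}\le D .$$

**Embedding in matrices.** Define the following matrices, padded with zeros to size $m\times n$:
$$\iota(p)=\frac1r\begin{pmatrix}p_1I_r&\frac12p_2I_r\\ \frac12p_2I_r&0\end{pmatrix},\qquad X^\star=\begin{pmatrix}d_1I_r&d_2I_r\\ d_2I_r&0\end{pmatrix}.$$
By Appendix A.1, $\|\iota(p)\|_*=|p|$. By duality, the adjoint satisfies $|\iota^*(Y)|\le\|Y\|_2$. Also $\iota^*(X^\star)=d$.

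For $\alpha>0$, take
$$B_0=\alpha\begin{pmatrix}I_r\\0\end{pmatrix},\qquad A_0=\alpha\begin{pmatrix}I_r&0\end{pmatrix},\qquad \mathcal L(Z)=f\big(\iota^*(Z-Z_0)\big).$$
Then $\nabla\mathcal L=\iota(\nabla f)$. For every $\alpha$, Assumption 1 holds with constant $M$, and Assumption 2 holds with $\mathcal L_*=f(0)-D$.

**The trajectory.** At $Z_0$, the matrix $\iota(\gamma)$ is tangent. By (4), the inner loop maps each of its positive multiples to $X^\star$, and every matrix in that loop has rank $2r$. Nearby tangent matrices also have rank exactly $2r$, and the sign is continuous on matrices of fixed rank. The output of the loop is therefore continuous in $(P_B,P_A,X_0)$ at these inputs.

Let $\alpha\to\infty$. By Lemma 1, $\sigma_r(Z_k)\ge\alpha^2-2t_N$ for $k\le N$, so the first $N$ steps are full steps once $\alpha$ is large. By (8), $(B_k-B_0)/\alpha$, $(A_k-A_0)/\alpha$ and the quadratic terms all tend to zero.

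We show by induction that $Z_k-Z_0\to-t_kX^\star$. Suppose this holds up to an index $k<N$. Then $G_j\to\iota(\gamma)$ and $g_j\to\iota(\gamma)$ for all $j\le k$. The inner-loop input tends to $\iota(\gamma)$ in Algorithm 1. In Algorithm 2 it tends to $(1-\mu^{k+1})\iota(\gamma)$, by (1). In both cases the output tends to $X^\star$, and (8) completes the induction.

Thus $\|g_k\|_*\to\varepsilon$ for each $k<N$. Since $\varepsilon^2>MD/(c_\tau^2N+1)$, every sufficiently large finite $\alpha$ proves the theorem. ∎

## B Retraction Analysis

This appendix proves Proposition 2. The run passes close to the zero matrix, where the quadratic term in (8) throws it arbitrarily far away.

The Hessian of $\mathcal L$ lies between $0$ and the identity in the Frobenius geometry. For $2\times2$ matrices, $\|Y\|_*\le\sqrt2\|Y\|_F\le2\|Y\|_2$, which gives $M=2$. The gradient is $(Z+I)/\mathcal L(Z)$, and its spectral norm is at most $1$.

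**A complex recursion.** Write $Z=\sigma uv^\top$ with $\sigma>0$ and unit vectors $u,v$. Let $\bar u,\bar v$ be their rotations by $\pi/2$. Let $\psi$ be the angle from $v$ to $u$, and put $z=\sigma e^{\mathrm i\psi}$. In the bases $(u,-\bar u)$ and $(v,\bar v)$,
$$g=\frac1{\sqrt{|z+1|^2+2}}\begin{pmatrix}\sigma+\cos\psi&\sin\psi\\ \sin\psi&0\end{pmatrix}.$$
Since $|z+1|^2=(\sigma+\cos\psi)^2+\sin^2\psi$, we have
$$\|g\|_*\ge\frac{|z+1|}{\sqrt{|z+1|^2+2}}\ge\frac12\qquad\text{whenever }|z+1|\ge0.9. \tag{13}$$

If $\sin\psi\ne0$, repeated use of (4) gives
$$X_\tau=\cos\theta\,uv^\top+\sin\theta\,(u\bar v^\top-\bar uv^\top),\qquad \theta=\arg(\sigma+\cos\psi+2^\tau\mathrm i\sin\psi).$$
With $\rho=\eta/\sigma$, equation (8) becomes
$$Z_+=\sigma\big((1-\rho\cos\theta)u+\rho\sin\theta\,\bar u\big)\big(v-\rho\sin\theta\,\bar v\big)^\top .$$
Equivalently,
$$z_+=z\,(1-\rho e^{-\mathrm i\theta})(1+\mathrm i\rho\sin\theta). \tag{14}$$

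**Approach to zero.** Let $\ell$ be the least integer with $\sum_{k<\ell}\eta_k\ge1$. Start from $\sigma^{(0)}=\sum_{k<\ell}\eta_k\in[1,2]$ and $\psi_0=\omega$, and let $\omega\downarrow0$. We claim that for $k<\ell$ there are constants $a_k>0$ with
$$|z_k|=\sum_{j=k}^{\ell-1}\eta_j+O(\omega^2),\qquad \psi_k=a_k\omega+O(\omega^2).$$
The claim holds at $k=0$. If it holds at $k$, then $\theta_k=b_k\omega+O(\omega^2)$ for some $b_k>0$. For $k<\ell-1$, the limit of $\rho_k$ lies in $(0,1)$. The two factors in (14) then have moduli $1-\rho_k+O(\omega^2)$ and $1+O(\omega^2)$. Their arguments are positive multiples of $\omega$, up to $O(\omega^2)$. This proves the claim at $k+1$.

At $k=\ell-1$ we have $\rho_k=1+O(\omega^2)$, so (14) gives
$$z_\ell=\mathrm i\,\eta_{\ell-1}b_{\ell-1}\,\omega+O(\omega^2).$$
Thus $z_\ell\ne0$ for small $\omega$, while $z_\ell\to0$ and $\psi_\ell,\theta_\ell\to\pi/2$.

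**The jump.** One more application of (14) gives
$$|z_{\ell+1}|\sim\frac{\eta_\ell^2}{|z_\ell|}\longrightarrow\infty .$$
By Lemma 1, a step from a point with $|z_k|>1$ reduces $|z_k|$ by at most $2$. Hence $|z_k|\to\infty$ for every fixed $k>\ell$. For $k\le\ell$, the number $z_k$ tends to a nonnegative real number.

For sufficiently small $\omega$, all iterates with $k\le N$ therefore have rank one and satisfy $|z_k+1|\ge0.9$. Inequality (13) completes the proof. ∎
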